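\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}_U}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bits}{\{0,1\}}

\title{Repairing Approximate Solomonoff Induction:\\ On the Limits of Test-Time Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained by log-loss on data from a universal prior can only approximate Solomonoff's mixture $\xi$. Li and Teng (2026) showed that a predictor $\rho$ with $\KL(\xi\|\rho)\le\eta$ can have cumulative error of order $\eta\,2^{K(\mu)}$ in an environment $\mu$ where $\xi$ has error $O(K(\mu))$, and they asked how this can be mitigated. \emph{How much of the penalty can be removed by computing with $\rho$ after training?} We answer this for every environment and for all algorithms that query $\rho$ within a computable time bound. Let $\Delta_n(\mu)$ be the largest increase in the log-loss of exact Bayesian prediction, on $n$ symbols from $\mu$, that a one-bit KL change of the prior can cause. One fixed algorithm repairs every $\rho$ to excess log-loss $O((1+\eta)\Delta_n(\mu))$. In particular, it removes the exponential penalty in the hard environments of Li and Teng. Our main result is a matching lower bound: for every algorithm, every $\eta>0$ and every $\mu$, some $\rho$ forces excess log-loss $\Omega(\Delta_n(\mu))-O(\log n)$, with constants independent of $\mu$ and $n$. We deduce that a single $\rho$ with arbitrarily small gap defeats all such algorithms. Each is left with squared error $2^{K(\mu)}$, up to an arbitrarily slowly growing computable factor, in infinitely many environments. The time bound is essential: without it, every $\rho$ with finite gap computes a predictor with error at most $K(\mu)+2$.
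\end{abstract}

\section{Introduction}

A trained language model is rarely used just by reading off its next-token probabilities. It is prompted in several ways, sampled repeatedly, and asked to write programs that are then executed. Such test-time computation can recover abilities that the direct predictions do not show. An example in which a trained model predicts badly therefore leaves open whether the missing knowledge has been lost or can be extracted by other queries.

\paragraph{Motivating Prior Work.}
Solomonoff's mixture $\xi$ predicts every computable environment $\mu$ with cumulative error $O(K(\mu))$, where $K$ is Kolmogorov complexity \cite{Sol}. Grau-Moya et al.\ \cite{GM} proposed to approach $\xi$ by training networks on the outputs of random programs. Li and Teng \cite{LT} analyzed a learner that attains $\KL(\xi\|\rho)\le\eta$. They bounded its error by $O(K(\mu)+\eta2^{K(\mu)})$ and proved this tight for infinitely many $\mu$. Suwandi \cite{Suw} extended both bounds to interacting agents.

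These lower bounds corrupt $\rho$ after one rare prefix and evaluate it at that same prefix. They say nothing about a user who also queries $\rho$ elsewhere. Li and Teng pose mitigation for all tasks at once as an open direction, and they explore two changes to the training procedure.

The closest work on extracting information from a predictor comes from computability theory. Greenberg, Miller and Nies \cite{GMN} showed that any measure dominating the universal semimeasure computes a completion of Peano arithmetic, though not by a uniform procedure. They assume pointwise domination and do not bound prediction error.

\paragraph{Our Main Contributions.}
A \emph{post-processor} is an algorithm that predicts by querying $\rho$ on histories of its choice, within some computable time bound. We ask:
\begin{center}
\emph{How far can post-processing improve the guarantee of an approximate universal predictor?}
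\end{center}
The answer is governed by the \emph{prior sensitivity} $\Delta_n(\mu)$. It is the largest excess log-loss over $\xi$, in the environment $\mu$, of an exact Bayesian mixture whose prior is within one bit of the universal prior.

\emph{Environment-Wise Repair.}
One post-processor makes every approximate predictor at least as good as a Bayesian mixture with an approximately correct prior (Theorem~\ref{thm:upper}). Its excess error is $O((1+\eta)\Delta_n(\mu))$. In the hard environments of \cite{LT}, its error is $O(K(\mu)+\eta)$.

\emph{Environment-Wise Optimality.}
For fixed $\eta>0$, no post-processor improves on this in any environment by more than a constant factor and an additive $O(\log n)$ (Theorem~\ref{thm:lower}). This is our main result. It covers stochastic environments, adaptive queries and arbitrary numerical precision.

\emph{Worst-Case Irreparability.}
One predictor with arbitrarily small gap keeps an essentially $2^{K(\mu)}$ squared error under all post-processors simultaneously (Theorem~\ref{thm:single}). By comparison, the lower bound of \cite{LT} allows no post-processing and uses a new predictor for each environment.

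\emph{Repair without a Time Bound.}
If the algorithm may depend on $\rho$ and has no time bound, Solomonoff's guarantee can be fully restored (Theorem~\ref{thm:pa}). This adapts an argument of \cite{GMN}, and it shows that our lower bounds need their time restriction.

\section{Notations and Preliminaries}

The alphabet is $\bits$, logarithms have base $2$, and $\log^+=\max(\log,0)$. For a nonnegative vector $f$, $\|f\|$ is the sum of its entries. We write $\delta_z$ for the point mass on a sequence $z$. See \cite{LV} for background.

\paragraph{The universal mixture.}
We use the mixture of \cite{LT}, with the universal monotone machine $U$ in standard form: it reads a self-delimiting program and then runs it, using the remaining input as fair coins. The class $\M$ consists of the output laws of programs that almost surely print an infinite sequence. For $\nu\in\M$, let $p_\nu$ be a shortest program, and set
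\[
K(\nu)=|p_\nu|,\qquad Z=\sum_{\nu}2^{-K(\nu)}\le1,\qquad w_\nu=2^{-K(\nu)}/Z,\qquad \xi=\sum_\nu w_\nu\nu .
\]
For finite objects, $K$ is prefix complexity, so $K(p_\nu)\le K(\nu)+O(1)$. If an algorithm turns an object $a$ into a sampler for $\nu$, then $K(\nu)\le K(a)+O(1)$. From $p_\nu$ one can compute $\nu(x)$ to any precision.

Let $M_s(x)$ be the probability that $U$, on random input, prints an extension of $x$ within $s$ steps. Let $\nu_s(x)$ be the same probability given that the input starts with $p_\nu$. Both are computable rationals for finite $s$. Put $\xi_s=\sum_\nu w_\nu\nu_s$ and $M=M_\infty$. Then $\xi_\infty=\xi$ and
\begin{equation}\label{eq:M}
M_s\ge Z\xi_s,\qquad M_{s'}-M_s\ge Z(\xi_{s'}-\xi_s)\qquad(s\le s'\le\infty).
\end{equation}

\paragraph{Cumulative prediction error.}
The KL error and the squared error are
\[
D_n(\mu,\rho)=\sum_{x\in\bits^n}\mu(x)\log\frac{\mu(x)}{\rho(x)},\qquad
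S_n(\mu,\rho)=\sum_{|h|<n}\mu(h)\sum_{a\in\bits}\bigl(\mu(a\mid h)-\rho(a\mid h)\bigr)^2 .
\]
Their limits are $D(\mu,\rho)=\KL(\mu\|\rho)$ and $S(\mu,\rho)$. The former equals the KL divergence of the two measures on $\bits^\infty$. The \emph{excess error} is
\[
\Exc_n(\mu,\rho)=D_n(\mu,\rho)-D_n(\mu,\xi).
\]
In $D_n$ and $\Exc_n$ we allow $\rho$ to have total mass below $1$. The \emph{gap} of a predictor is $\KL(\xi\|\rho)$, and $\PP_\eta$ is the set of predictors with gap at most $\eta$.

\begin{lemma}[Lemmas 1 and 3 and Theorem 2 in \cite{LT}]\label{lem:LT}
(a) $S_n\le(\ln2)D_n$.
(b) If $P,Q,R$ are probability measures and $Q\ge cP$, then $\KL(P\|R)\le\frac e{e-1}\bigl(\log\frac1c+\frac1c\KL(Q\|R)\bigr)$.
(c) If $\rho\in\PP_\eta$, then $S(\mu,\rho)=O(K(\mu)+\eta2^{K(\mu)})$ for all $\mu\in\M$.
\end{lemma}

Part (b) is stated there for finite spaces and passes to the infinite horizon by taking limits. We also use the log-sum inequality in the following form. If $P=\sum_jf_j$ and $Q\ge\sum_jc_jf_j$, with vectors $f_j\ge0$ and numbers $c_j>0$, then
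\begin{equation}\label{eq:logsum}
\KL(P\|Q)\le\sum_j\|f_j\|\log(1/c_j).
\end{equation}

\paragraph{Post-processors.}
We identify a predictor $\rho$ with an oracle that lists binary expansions of the numbers $\rho(1\mid h)$. A \emph{post-processor} $\Psi$ is an oracle machine that, for every oracle and every history $h$, halts with a rational $\Psi^\rho(1\mid h)\in[0,1]$. These values define a measure $\Psi^\rho$. By K\"onig's lemma, halting on all oracles is equivalent to having a computable time bound. In particular, there is a computable $T(n)\ge1$ such that, on histories shorter than $n$, $\Psi$ queries only histories shorter than $T(n)$.

\paragraph{Prior sensitivity.}
A \emph{reweighting} is a family of positive numbers $(v_\nu)_{\nu\in\M}$ with sum at most $1$. Write $\xi^v=\sum_\nu v_\nu\nu$ and $\KL(w\|v)=\sum_\nu w_\nu\log(w_\nu/v_\nu)$. Define
\[
\Delta_n(\mu)=\sup\bigl\{\Exc_n(\mu,\xi^v):\ \KL(w\|v)\le1\bigr\}.
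\]
Since $w_\nu\log^+(v_\nu/w_\nu)\le v_\nu$, every reweighting satisfies
\begin{equation}\label{eq:pos}
\sum_\nu w_\nu\log^+(w_\nu/v_\nu)\le\KL(w\|v)+1 .
\end{equation}
For $0<\theta\le1$, let $v[\theta]_\nu=w_\nu^{1-\theta}v_\nu^\theta$. By H\"older's inequality, $v[\theta]$ is a reweighting and
\begin{equation}\label{eq:holder}
\KL(w\|v[\theta])=\theta\KL(w\|v),\qquad
\xi^{v[\theta]}\le\xi^{1-\theta}(\xi^v)^\theta,\qquad
\Exc_n(\mu,\xi^{v[\theta]})\ge\theta\,\Exc_n(\mu,\xi^v).
\end{equation}

\section{Repair under Approximation: Environment-Wise Guarantee}

\subsection{Environment-Wise Repair: Upper Bound}

The repair lets the model generate a sequence, reads that sequence as the table of a predictor, and averages the predictors obtained. The table of $\nu$ has about the same universal weight as $\nu$. A model with a small gap must therefore generate it with roughly the right probability.

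\begin{theorem}[Universal repair]\label{thm:upper}
There are a post-processor $\Phi$ and a constant $C$, depending only on $U$, with the following property. For every $\eta\ge0$ and $\rho\in\PP_\eta$ there is a reweighting $v$ such that
\[
\KL(w\|v)\le C(1+\eta)\qquad\text{and}\qquad\Phi^\rho\ge\xi^v .
\]
Consequently, for every probability measure $\mu$, every $n$ and every $\nu\in\M$,
\begin{align}
\Exc_n(\mu,\Phi^\rho)&\le C(1+\eta)\,\Delta_n(\mu),\label{eq:up1}\\
D_n(\mu,\Phi^\rho)&\le D_n(\mu,\nu)+O\bigl((1+\eta)2^{K(\nu)}\bigr).\label{eq:up2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. By \eqref{eq:up2}, the penalty after repair is exponential only in the complexity of a \emph{model} $\nu$ of $\mu$, which may be much simpler than $\mu$.

\subsection{Environment-Wise Repair: Matching Lower Bound}

\begin{theorem}[Optimality in every environment]\label{thm:lower}
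For every post-processor $\Psi$ and every $\eta>0$, there are constants $c,C>0$ such that, for every probability measure $\mu$ and every $n\ge1$,
\[
\sup_{\rho\in\PP_\eta}\Exc_n(\mu,\Psi^\rho)\ \ge\ c\,\Delta_n(\mu)-3\log n-C .
\]
\end{theorem}

The theorem follows from a pointwise statement. An adversary can force any post-processor to do no better than a mixture with a perturbed prior, on all strings at once.

\begin{proposition}[Simulation by a perturbed prior]\label{prop:sim}
For every post-processor $\Psi$ and every $\eta>0$, there are $\theta\in(0,1]$ and $C$ with the following property. For every $n\ge1$ and every reweighting $v$ with $\KL(w\|v)\le1$, some finitely supported random predictor $\rho\in\PP_\eta$ satisfies
\[
\E_\rho\,\Psi^\rho(x)\le Cn^3\,\xi^{v[\theta]}(x)\qquad\text{for all }x\in\bits^n .
\]
\end{proposition}

Indeed, Jensen's inequality and \eqref{eq:holder} give $\E_\rho\Exc_n(\mu,\Psi^\rho)\ge\theta\,\Exc_n(\mu,\xi^v)-\log(Cn^3)$. The supremum over $v$ yields Theorem~\ref{thm:lower}.

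\paragraph{Decoy construction.}
The adversary sorts the mass of $\xi$ into layers by running time and multiplies the slow layers by tiny factors. This costs little KL divergence, because the slow layers are light. By itself it hides nothing, since $\Psi$ can read probabilities to high precision and subtract the fast layers. The adversary therefore spends some spare mass on decoys. The next lemma shows that this can be done so that a light layer has only a small effect on the output, however $\Psi$ works.

Let $\B$ be the finite set of nonnegative vectors $b$ on a finite set, with entries in $G^{-1}\mathbb Z$ and $\|b\|\le1$, where $G$ is a positive integer. Let $\psi$ assign a distribution on $\bits^n$ to each $b\in\B$ with $\|b\|=1$. For $a\in\B$, define the nonempty polytope
\[
\mathcal K(a)=\operatorname{conv}\{\psi(b):\ b\in\B,\ \|b\|=1,\ b\ge a\}.
\]

\begin{lemma}[Stable selection]\label{lem:stable}
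Let $0<\gamma<1$, and let $\alpha_1,\dots,\alpha_J>0$ have sum at most $\gamma/4$. Call a sequence $b_0,\dots,b_j\in\B$ with $j\le J$ \emph{admissible} if $\|b_0\|\le1-\gamma$ and $\|b_i\|\le\alpha_i$ for $i\ge1$. One can assign a distribution $P(b_0,\dots,b_j)\in\mathcal K(b_0+\dots+b_j)$ to every admissible sequence so that, for $j\ge1$,
\[
\KL\bigl(P(b_0,\dots,b_j)\,\big\|\,P(b_0,\dots,b_{j-1})\bigr)\le2^{j+1}n\alpha_j/\gamma .
\]
\end{lemma}

The bound depends neither on $\psi$ nor on the dimension of $\B$. This is why the running time of $\Psi$ does not enter the additive term in Theorem~\ref{thm:lower}. The small change caused by layer $j$ can be sampled by any program that outlasts that layer, so it is itself part of an environment in $\M$. We place the layers so that these environments keep enough weight under $v[\theta]$. Appendices~\ref{app:stable} and~\ref{app:sim} give the proofs.

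Hiding a correct object by merging it with false candidates appears in the nonuniformity proofs of \cite{GMN}. Lemma~\ref{lem:stable} combines a penalized minimization in the style of Ekeland \cite{Eke} with a Pythagorean argument like those behind dimension-free Helly theorems \cite{ABMT,Iva}.

\paragraph{Implication I: The known hard environments can be repaired.}
Theorem 3 of \cite{LT} uses $\mu=\delta_{y0^\infty}$, where $y=1^m0y'$, $|y'|=m$ and $K(y)\ge m$. Let $\nu$ choose $m$ with probability $2^{-m}$, choose $y'$ uniformly, and print $y0^\infty$. Then $D(\mu,\nu)=2m$ and $K(\nu)=O(1)$, while $K(\mu)\ge m-O(1)$. By \eqref{eq:up2} and Lemma~\ref{lem:LT}(a), repair lowers the worst-case error in these environments from $\Omega(\eta2^{K(\mu)})$ to $O(K(\mu)+\eta)$.

\paragraph{Implication II: Individual sequences.}
For a string $x$, let $\kappa(x)$ be the least positive integer $a$ such that
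\[
w\{\nu:\nu(x)\ge2^{-a}\}\ge1/a .
\]
Like Kolmogorov's structure function \cite{VV}, this balances the fit of a model against its prior weight. Here the weight is charged by its reciprocal instead of its logarithm.

\begin{corollary}\label{cor:kappa}
For $\rho\in\PP_\eta$ and $x\in\bits^n$, we have $-\log\Phi^\rho(x)=O((1+\eta)\kappa(x))$. Conversely, for every post-processor $\Psi$ and $\eta>0$, there are $c,C>0$ such that, for every $n\ge1$ and $x\in\bits^n$, some $\rho\in\PP_\eta$ has
\[
-\log\Psi^\rho(x)\ge c\,\kappa(x)-3\log n-C .
\]
\end{corollary}

The proof is in Appendix~\ref{app:kappa}.

\section{Repair under Approximation: Worst-Case Analysis}

\subsection{One Predictor That Resists Every Post-Processor}

Some strings have $\kappa(x)$ exponential in $K(x)$. They give a strong form of the lower bound of \cite{LT}.

\begin{theorem}[Irreparable approximation]\label{thm:single}
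For every $\eta>0$ there is a predictor $\rho\in\PP_\eta$ with the following property. For every post-processor $\Psi$ and every computable, nondecreasing, unbounded $g:\mathbb N\to\{1,2,\dots\}$, infinitely many deterministic $\mu\in\M$ satisfy
\[
S(\mu,\Psi^\rho)\ \ge\ \frac{2^{K(\mu)}}{g(K(\mu))} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:single}.

\begin{remark}
The function $g$ cannot be replaced by a constant, even without post-processing. Let $\rho\in\PP_\eta$ and $f=\log^+(d\xi/d\rho)$. Then $D(\mu,\rho)\le\log(1/w_\mu)+\E_\mu f$, and $\sum_\mu w_\mu\E_\mu f=\E_\xi f\le\eta+1$ as in \eqref{eq:pos}. The terms of this series tend to $0$, so $S(\mu,\rho)=o(2^{K(\mu)})$ for each fixed $\rho$.
\end{remark}

\subsection{Contrast with Unbounded Computation}

An oracle has \emph{PA degree} if it computes a path through every infinite decidable binary tree.

\begin{theorem}[Repair without a time bound]\label{thm:pa}
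Every predictor $\rho$ with finite gap computes a predictor $N$ with $D(\mu,N)\le K(\mu)+2$ for all $\mu\in\M$. An oracle computes a predictor with finite gap if and only if it has PA degree.
\end{theorem}

The proof, in Appendix~\ref{app:pa}, follows the case distinction of \cite[Proposition 2.8]{GMN}, with a mistake bound in place of domination. The predictor of Theorem~\ref{thm:single} thus contains everything needed for Solomonoff's guarantee, but no computable time bound suffices to extract it.

\section{Conclusion}

After the best possible post-processing, an error in the predictor has the same effect as an error in the prior. This holds in every environment, up to a constant factor and an additive logarithm. The penalty $2^{K(\mu)}$ disappears in environments that have good simple models, and it persists in the worst case.

Several questions remain. The constant in Theorem~\ref{thm:lower} depends on $\Psi$ and $\eta$, and we have not determined the optimal rate as $\eta\to0$. The environment-wise characterization concerns KL error at finite horizons, so it leaves open the squared error and the removal of the $\log n$ term. Finally, $\Phi$ queries exponentially long histories and takes doubly exponential time. It establishes what post-processing can achieve and is not a practical method.

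\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\paragraph{Rounding.}
Call a predictor $N$ \emph{rounded} if, for every $h$, we have $N(1\mid h)=(a_h+\frac12)2^{-|h|-4}$ with an integer $0\le a_h<2^{|h|+4}$. Its \emph{code} is the concatenation of the $(|h|+4)$-bit integers $a_h$, in length-lexicographic order of $h$. Every infinite binary sequence is the code of a rounded predictor.

Let $\rho$ be any predictor, and put $p=\rho(1\mid h)$ and $\epsilon=2^{-|h|-1}$. The grid has spacing $\epsilon/8$. From an approximation of $p$ within $\epsilon/8$, we can therefore find a grid point in $[(1-\epsilon)p,\ (1-\epsilon)p+\epsilon]$. It gives each symbol at least $1-\epsilon$ times its probability under $\rho$. Since $\prod_{k\ge1}(1-2^{-k})>1/4$, this defines a rounded predictor $\tilde\rho\ge\rho/4$.

\paragraph{The post-processor.}
For $X\in\bits^\infty$, let $N_X$ be the rounded predictor whose code occupies the even positions of $X$. Define
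\[
\Phi^\rho(x)=\int N_X(x)\,\tilde\rho(dX).
\]
The value $N_X(x)$ depends on a prefix of $X$ of computable length. Hence $\Phi^\rho(x)$ is a positive rational computed with finitely many queries, and the conditional probabilities of $\Phi^\rho$ define a post-processor.

For $\nu\in\M$, round the average of $\nu$ and the fair-coin measure. This gives a rounded predictor that is at least $\nu/8$ and is computable from $p_\nu$. Let $X_\nu$ carry its code in the even positions and $p_\nu10^\infty$ in the odd positions. The sequences $X_\nu$ are distinct, and $K(\delta_{X_\nu})\le K(\nu)+O(1)$. Thus $\xi\ge c\pi$ for a constant $c>0$, where $\pi=\sum_\nu w_\nu\delta_{X_\nu}$.

Since $\KL(\xi\|\tilde\rho)\le\eta+2$, Lemma~\ref{lem:LT}(b) gives
\[
\sum_\nu w_\nu\log\frac{w_\nu}{\tilde\rho(\{X_\nu\})}=\KL(\pi\|\tilde\rho)=O(1+\eta).
\]
Set $v_\nu=\tilde\rho(\{X_\nu\})/8$. Then $\Phi^\rho\ge\xi^v$ and $\KL(w\|v)\le B:=C(1+\eta)$, where we take $C\ge1$.

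By \eqref{eq:holder} with $\theta=1/B$, we have $\Delta_n(\mu)\ge\Exc_n(\mu,\xi^v)/B$, which proves \eqref{eq:up1}. By \eqref{eq:pos}, $\log(1/v_\nu)\le\log(1/w_\nu)+(B+1)/w_\nu$. Together with $\Phi^\rho\ge v_\nu\nu$, this proves \eqref{eq:up2}. \qed

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

For $a\in\B$, let $P^*(a)$ be the distribution of maximum entropy in $\mathcal K(a)$, and let $H^*(a)\in[0,n]$ be its entropy. If $a'\ge a$, then $\mathcal K(a')\subseteq\mathcal K(a)$. The Pythagorean inequality \cite{Csi} says that $\KL(Q\|P)\le H(P)-H(Q)$ whenever $P$ maximizes entropy on a convex set containing $Q$. Hence
\begin{equation}\label{eq:pyth}
0\le\KL\bigl(P^*(a')\|P^*(a)\bigr)\le H^*(a)-H^*(a')\qquad(a'\ge a).
\end{equation}

Put $\lambda_j=2^{j+1}n/\gamma$ and $a_{-1}=0$. Recursively, let $a_j$ minimize
\[
H^*(a)+\lambda_j\|a\|\qquad\text{over all }a\in\B\text{ with }a\ge a_{j-1}+b_j,
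\]
with ties broken by a fixed rule. Set $P(b_0,\dots,b_j)=P^*(a_j)$. This distribution lies in $\mathcal K(b_0+\dots+b_j)$.

We check that the recursion never runs out of mass. Comparing $a_0$ with $b_0$ gives $\|a_0\|\le\|b_0\|+n/\lambda_0\le1-\gamma/2$. Now let $j\ge1$, and assume that $\|a_{j-1}\|\le1-\gamma/2+2\sum_{1\le i<j}\alpha_i$. Then $a_{j-1}+b_j\in\B$, so $a_j$ exists. Write $m=\|a_j\|-\|a_{j-1}\|$.

The vector $a_j$ was a candidate when $a_{j-1}$ was chosen. Therefore
\begin{equation}\label{eq:drop}
H^*(a_{j-1})-H^*(a_j)\le\lambda_{j-1}m .
\end{equation}
Comparing $a_j$ with the candidate $a_{j-1}+b_j$ gives
\[
H^*(a_j)+\lambda_jm\le H^*(a_{j-1}+b_j)+\lambda_j\alpha_j\le H^*(a_{j-1})+\lambda_j\alpha_j .
\]
Since $\lambda_j=2\lambda_{j-1}$, these two inequalities imply $m\le2\alpha_j$. This continues the induction. Finally, \eqref{eq:pyth} and \eqref{eq:drop} bound the required divergence by $2\lambda_{j-1}\alpha_j=2^{j+1}n\alpha_j/\gamma$. \qed

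\section{Proof of Proposition \ref{prop:sim}}\label{app:sim}

Steps 1--3 do not depend on $v$. Implicit constants depend only on $U$, $\Psi$ and $\eta$.

\paragraph{Step 1: Parameters.}
Fix a power of two $\gamma\le1/8$ so small that, with $\Lambda=\log\frac1{\gamma Z}$,
\begin{equation}\label{eq:gamma}
\log\frac1{1-3\gamma}+\frac{7\gamma}Z(\Lambda+8)\le\eta .
\end{equation}
Fix rationals $0\le\tilde w_\nu\le w_\nu$, finitely many of them nonzero, with sum at least $1-\gamma$. Put $\zeta_s=\sum_\nu\tilde w_\nu\nu_s$. This is computable from $s$ and satisfies $\zeta_s\le\xi_s$. On strings of any fixed length, $\|\xi_s-\zeta_s\|\le\gamma$. Define
\[
\epsilon_j=\gamma4^{-j}\quad(j\ge0),\qquad\beta_j=\gamma16^{-2^j}\quad(j\ge1).
\]

For a horizon $n$, put $T=T(n)$ and regard $M_s,\nu_s,\xi_s,\zeta_s$ as vectors on $\bits^T$. Let $\B$ be the set of grid vectors on $\bits^T$ with $G=2^T/\beta_n$. Write $\lceil f\rceil$ for the vector $f$ rounded up to the grid. Rounding adds mass at most $\beta_n$.

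For $b\in\B$ with $\|b\|=1$, let $\rho_b$ be the predictor whose first $T$ symbols have law $b$ and whose later conditional probabilities are those of $\xi$. Use $1/2$ for undefined conditional probabilities, and a fixed rule for the expansions of rationals. By the chain rule, the gap of $\rho_b$ equals $D_T(\xi,b)$.

Let $\psi(b)$ be the law of the first $n$ symbols under $\Psi^{\rho_b}$. It is rational and computable from $(n,b)$, because $\Psi$ never reads the later conditional probabilities.

\paragraph{Step 2: A computable selection.}
Apply Lemma~\ref{lem:stable} with $J=n$ and $\alpha_j=2\beta_j$; these numbers have sum below $\gamma/4$. By Pinsker's inequality, the total variation distance between $P(b_0,\dots,b_j)$ and $P(b_0,\dots,b_{j-1})$ is at most
\[
\sqrt{2^{j+1}n}\;4^{-2^j}\ \le\ d_j:=n2^j4^{-2^j}.
\]
These bounds $d_j$, together with the conditions $P(b_0,\dots,b_j)\in\mathcal K(b_0+\dots+b_j)$, form a finite linear program with rational coefficients. The lemma shows that it is feasible, so a rational solution can be computed from $n$. From now on, $P$ denotes this solution.

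Put $d_0=1$ and $R(b_0)=P(b_0)$. For $j\ge1$, let $R(b_0,\dots,b_j)$ be the positive part of $P(b_0,\dots,b_j)-P(b_0,\dots,b_{j-1})$, divided by $d_j$. Each $R(b_0,\dots,b_j)$ is a computable vector of mass at most $1$, and
\begin{equation}\label{eq:tele}
P(b_0,\dots,b_n)\le\sum_{j=0}^nd_j\,R(b_0,\dots,b_j).
\end{equation}

\paragraph{Step 3: Clocks and their environments.}
A \emph{clock} is a pair $q=(\nu,e)$ with $\nu\in\M$ and an integer $e\ge1$. The weights $u(q)=w_\nu2^{-e}$ form a probability distribution on clocks. Let $t_q(n)$ be the least $s$ with $\|\nu_s\|\ge1-2^{-e}$. It is finite for every $n$ and computable from $(p_\nu,e,n)$.

Every $y\in[0,1]$ satisfies $y\le\sum_{e\ge1:\,2^{-e}<y}2^{-e}$. Applying this to $y=1-\|\nu_s\|$ and averaging over $\nu$ bounds the mass that is unfinished at time $s$:
\begin{equation}\label{eq:r}
r(s):=1-\|\xi_s\|\le u\{q:t_q(n)>s\}.
\end{equation}

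Consider integer tuples $(k_0,\dots,k_j)$ with $0\le k_i\le1/\epsilon_i$. Their number is $L_j=2^{O(j^2+1)}$. For such a tuple, let $s_i$ be the least $s\ge0$ with $\|M_s\|\ge k_i\epsilon_i$, if there is one. If $j<n$ and all $s_i$ exist, define
\begin{equation}\label{eq:b}
b_0=\bigl\lceil(1-3\gamma)\zeta_{s_0}+\gamma M_{s_0}\bigr\rceil,\qquad b_i=\lceil\beta_iM_{s_i}\rceil\quad(1\le i\le j).
\end{equation}
This sequence is admissible, since $\|b_0\|\le1-2\gamma+\beta_n$ and $\|b_i\|\le\beta_i+\beta_n$.

Each clock $q=(\nu,e)$ defines an environment $\sigma_q$ through the following sampler.
\begin{enumerate}
\item Draw $n\ge1$ with probability $\frac1{n(n+1)}$ and $j\ge0$ with probability $2^{-j-1}$. Draw $(k_0,\dots,k_j)$ uniformly.
\item Compute $t_q(n)$. If $j<n$ and all $s_i$ exist and are at most $t_q(n)$, draw $x$ from $R(b_0,\dots,b_j)$, giving any missing mass to $0^n$. Otherwise let $x=0^n$.
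\item Print $x$ followed by $(1^a0)^\infty$, where the positive integer $a$ encodes $(p_\nu,e)$.
\end{enumerate}
The test in item 2 is decidable, so $\sigma_q\in\M$. Item 3 makes the measures $\sigma_q$ distinct. Moreover $K(\sigma_q)\le K(\nu)+e+O(1)$, so there is $c_1\in(0,1]$ with
\[
w_{\sigma_q}\ge c_1u(q)\qquad\text{for all }q .
\]
Set $\theta=c_1\gamma/2$.

\paragraph{Step 4: Placing the layers.}
Now fix $n$ and $v$ with $\KL(w\|v)\le1$. Define $\ell_q=\theta\log^+(w_{\sigma_q}/v_{\sigma_q})$. By \eqref{eq:pos} and the definition of $v[\theta]$,
\begin{equation}\label{eq:ell}
\sum_qu(q)\ell_q\le\frac{2\theta}{c_1}=\gamma,\qquad v[\theta]_{\sigma_q}\ge c_1u(q)2^{-\ell_q}.
\end{equation}
For $0\le j<n$, let $\tau_j\ge0$ be the largest integer for which the set
\[
Q_j=\{q:\ \ell_q\le2^j,\ t_q(n)\ge\tau_j\}
\]
has $u(Q_j)\ge\epsilon_j$. It exists because $u\{q:\ell_q\le1\}\ge1-\gamma\ge\epsilon_j$ and every $t_q(n)$ is finite. By maximality and \eqref{eq:r},
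\[
r(\tau_j)\le\epsilon_j+u\{q:\ell_q>2^j\}.
\]

Take $k_j=\lfloor\|M_{\tau_j}\|/\epsilon_j\rfloor$. The corresponding time $s_j$ satisfies $s_j\le\tau_j$ and $\|M_{\tau_j}\|-\|M_{s_j}\|\le\epsilon_j$. By \eqref{eq:M}, $r(s_j)\le r(\tau_j)+\epsilon_j/Z$. Using $\sum_j2^j\epsilon_j\le2\gamma$, the inequality $\sum_{j\ge0:\,2^j<\ell}2^j\le2\ell$, and \eqref{eq:ell}, we obtain
\begin{equation}\label{eq:budget}
\sum_{j<n}2^jr(s_j)\le2\gamma\Bigl(1+\frac1Z\Bigr)+2\gamma\le\frac{6\gamma}Z .
\end{equation}

The times $\tau_j$ are nondecreasing. So are the numbers $k_j\epsilon_j$, because $\epsilon_j=4\epsilon_{j+1}$. Hence the times $s_j$ are nondecreasing. Define $b_0,\dots,b_{n-1}$ by \eqref{eq:b}, and put $s_n=\infty$ and $b_n=\lceil\beta_nM\rceil$. The whole sequence is admissible.

\paragraph{Step 5: The gap.}
Let $b\in\B$ have mass $1$ and satisfy $b\ge b_0+\dots+b_n$. By \eqref{eq:M},
\[
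b\ge(1-3\gamma)\zeta_{s_0}+\gamma Z(\xi_{s_0}-\zeta_{s_0})+\sum_{j=0}^{n-1}\beta_{j+1}Z(\xi_{s_{j+1}}-\xi_{s_j}).
\]
Without their coefficients, the vectors on the right sum to $\xi$. Thus \eqref{eq:logsum}, \eqref{eq:budget} and \eqref{eq:gamma} give
\[
D_T(\xi,b)\le\log\frac1{1-3\gamma}+\gamma\Lambda+\sum_{j<n}r(s_j)(\Lambda+8\cdot2^j)\le\eta .
\]
So $\rho_b\in\PP_\eta$ for every such $b$. Since $P(b_0,\dots,b_n)\in\mathcal K(b_0+\dots+b_n)$, there is a finitely supported random $\rho\in\PP_\eta$ with $\E_\rho\Psi^\rho=P(b_0,\dots,b_n)$ on $\bits^n$.

\paragraph{Step 6: Domination.}
Write $R_j=R(b_0,\dots,b_j)$, and fix $x\in\bits^n$. If $j<n$ and $q\in Q_j$, then $s_0\le\dots\le s_j\le\tau_j\le t_q(n)$. The sampler of $\sigma_q$ therefore accepts our tuple, and
\[
\sigma_q(x)\ge\frac{R_j(x)}{n(n+1)2^{j+1}L_j}.
\]
By \eqref{eq:ell}, the environments $\sigma_q$ with $q\in Q_j$ have total weight at least $c_1\epsilon_j2^{-2^j}$ under $v[\theta]$. It follows that
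\[
\sum_{j<n}d_jR_j(x)\le\xi^{v[\theta]}(x)\,\frac{n(n+1)}{c_1}\sum_{j<n}\frac{d_j\,2^{2^j}\,2^{j+1}L_j}{\epsilon_j}=O(n^3)\,\xi^{v[\theta]}(x),
\]
because the $j$th summand is at most $n\,2^{-2^j+O(j^2+1)}$.

The last term satisfies $d_nR_n(x)\le n2^n4^{-2^n}\le n2^{-n}$. By \eqref{eq:pos}, the weight of the fair coin under $v[\theta]$ is bounded below by a positive constant. So this term is $O(n)\,\xi^{v[\theta]}(x)$. Substituting both estimates into \eqref{eq:tele} completes the proof. \qed

\section{Proof of Corollary \ref{cor:kappa}}\label{app:kappa}

Write $A_a=\{\nu:\nu(x)\ge2^{-a}\}$.

For the upper bound, take $a=\kappa(x)$, and take $v$ and $B$ from Appendix~\ref{app:upper}. The log-sum inequality and \eqref{eq:pos} give $w(A_a)\log\frac{w(A_a)}{v(A_a)}\le B+1$. Since $w(A_a)\ge1/a$,
\[
-\log\Phi^\rho(x)\le a-\log v(A_a)\le a+\log a+(B+1)a .
\]

For the lower bound, we may assume $a:=\kappa(x)-1\ge1$. Then $w(A_a)<1/a$. Put $v_\nu=2^{-a}w_\nu$ on $A_a$ and $v_\nu=w_\nu$ elsewhere. Then $\KL(w\|v)\le1$ and $\xi^v(x)\le2^{-a}$. By Proposition~\ref{prop:sim} and \eqref{eq:holder}, some $\rho\in\PP_\eta$ has $\Psi^\rho(x)\le Cn^32^{-\theta a}$. \qed

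\section{Proof of Theorem \ref{thm:single}}\label{app:single}

The hard strings are a variant of Shen's nonstochastic strings \cite{She}. They are specified by an approximate halting probability, as in \cite{Cha}.

\begin{lemma}\label{lem:hard}
For all large $n$ there is $x_n\in\bits^n$ with $K(x_n)\le\log n+K(n)+O(1)$ and $\kappa(x_n)>Zn/2$.
\end{lemma}

\begin{proof}
Call a program \emph{done at time $s$} if, with probability at least $1-2^{-n}$, it makes $U$ print $n$ symbols within $s$ steps. Let $W(s)$ be the sum of $2^{-|p|}$ over these programs. It is computable and nondecreasing, with a limit $W\in(0,1]$.

Take the integer $k$ with $k/n<W\le(k+1)/n$, and the least $s$ with $W(s)\ge k/n$. Let $x_n$ be the first string of length $n$ with $M_s(x_n)\le2^{-n}$. It is computable from $n$ and $k<n$, which gives the complexity bound.

Every $p_\nu$ is eventually done. So the environments whose shortest program is not done at time $s$ have total weight at most $1/(Zn)$. Each other environment satisfies $\nu(x_n)\le\nu_s(x_n)+2^{-n}$. By \eqref{eq:M}, together they contribute at most $2^{1-n}/Z$ to $\xi(x_n)$. Markov's inequality gives
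\[
w\{\nu:\nu(x_n)\ge2^{-a}\}\le\frac1{Zn}+\frac{2^{a+1-n}}Z .
\]
For large $n$, this is less than $1/a$ whenever $1\le a\le Zn/2$.
\end{proof}

Let $\mu_n=\delta_{x_n10^\infty}$. These environments are distinct, and $K(\mu_n)\le\log n+K(n)+O(1)$.

\paragraph{Squared error.}
We claim that for every $\Psi$ and $\eta'>0$ there is $c>0$ such that, for all large $n$,
\begin{equation}\label{eq:lin}
S_n(\mu_n,\Psi^{\rho'})\ge cn\qquad\text{for some }\rho'\in\PP_{\eta'} .
\end{equation}
Guess $1$ when $\Psi$ assigns it probability at least $1/2$, and guess $0$ otherwise. Let $\Psi'$ predict whether the next guess is wrong by Laplace's rule. This is a post-processor. It gives probability $1/\bigl((n+1)\binom nm\bigr)$ to a string of length $n$ on which $m$ guesses are wrong.

By Corollary~\ref{cor:kappa} and Lemma~\ref{lem:hard}, some $\rho'\in\PP_{\eta'}$ forces $\log\binom nm=\Omega(n)$ on $x_n$. Hence $m=\Omega(n)$. Each wrong guess adds at least $1/2$ to the squared error of $\Psi$, which proves \eqref{eq:lin}.

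\paragraph{Choice of horizons.}
Given $g$, let $n_i$ be the least $n\ge i$ with $g(\lfloor\frac12\log n\rfloor)\ge2^i$. For $n=n_i$ we have $2^{K(\mu_n)}=O(i^2n)$. Also, either $2^{K(\mu_n)}\le\sqrt n$ or $g(K(\mu_n))\ge2^i$. In both cases,
\begin{equation}\label{eq:small}
2^{K(\mu_n)}/g(K(\mu_n))=o(n)\qquad\text{along }n=n_i .
\end{equation}

\paragraph{One predictor for all post-processors.}
List the countably many triples $(\Psi,g,m)$. Each triple requires an $n\ge m$ with $S_n(\mu_n,\Psi^\rho)\ge2^{K(\mu_n)}/g(K(\mu_n))$. We meet the requirements in order. At each stage, the oracle has been fixed on histories shorter than some $T_0$, with terminating expansions, and $D_{T_0}(\xi,\rho)<\eta$. Initially $T_0=0$.

For the next triple, choose $\eta'>0$ with $D_{T_0}(\xi,\rho)+\eta'<\eta$. Let $\Psi_0$ run $\Psi$ but answer queries about histories shorter than $T_0$ from the fixed table. By \eqref{eq:lin} and \eqref{eq:small}, there are $n\ge m$ and $\rho'\in\PP_{\eta'}$ for which $\Psi_0^{\rho'}$ has the required error.

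Let $\rho''$ agree with the table on short histories and with $\rho'$ elsewhere. Then $\Psi^{\rho''}=\Psi_0^{\rho'}$, and the chain rule shows that $\rho''$ has gap below $\eta$. Its conditional probabilities lie in $(0,1)$, because $\xi$ has full support.

Take $T_1>\max(T_0,T(n))$. On histories with $T_0\le|h|<T_1$, fix the oracle by truncating the expansions of $\rho''$. If enough digits are kept, the first $n$ predictions of $\Psi$ are unchanged, and $D_{T_1}(\xi,\rho)<\eta$ by continuity. The predictor obtained after all stages has gap at most $\eta$ and meets every requirement. \qed

\section{Proof of Theorem \ref{thm:pa}}\label{app:pa}

Let $\rho$ have finite gap. After a history $h$, guess the first binary digit of $\rho(1\mid h)$. A wrong guess costs squared error at least $1/2$. By Lemma~\ref{lem:LT}(c), there is an integer $C$ such that at most $C2^{K(\delta_z)}$ guesses are wrong on any computable sequence $z$.

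Let $\mathcal T$ be an infinite decidable binary tree. If some path through $\mathcal T$ has only finitely many wrong guesses, then $\rho$ computes that path, given the finite list of their positions.

Otherwise, by K\"onig's lemma, for each $m$ there is a level at which every node of $\mathcal T$ has more than $m$ wrong guesses. The first such level $f(m)$ is computable from $\rho$. Suppose that the $e$th Turing machine halts in exactly $s$ steps, and let $y$ be the leftmost node of $\mathcal T$ at level $s$. Then $K(\delta_{y0^\infty})\le e+c$ for an integer constant $c$. So $y$ has at most $C2^{e+c}$ wrong guesses, and $s<f(C2^{e+c})$. Thus $\rho$ decides the halting problem, and again it computes a path through $\mathcal T$. Hence $\rho$ has PA degree.

Conversely, consider the codes of rounded predictors $N$ with $N\ge M/4$. They are the paths through a decidable tree: keep a prefix of length $s$ if $N(x)\ge M_s(x)/4$ for every $x$ whose probability that prefix determines. The tree is infinite. To see this, pad the finite outputs of $U$ with zeros to get a measure dominating $M$, and round that measure.

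Every oracle of PA degree therefore computes a predictor $N\ge M/4$. Since $M\ge2^{-K(\mu)}\mu$ and $M\ge Z\xi$, this predictor satisfies $D(\mu,N)\le K(\mu)+2$ and has gap at most $\log(4/Z)$. Both assertions follow. \qed

\end{document}
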